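# Peak-Cost Appliance Scheduling Within a Doubly Logarithmic Factor Under Arbitrary Prices and Deadlines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under day-ahead pricing, a household must place $m$ uninterruptible appliance tasks into $n$ time slots, each task inside its own time window, so that the largest cost paid in any slot is small. Xiao, Li, Boutaba and Hong gave a greedy algorithm for this problem whose stated loss factor can be linear in $m$. Randomized rounding achieves the ratio $O(\log n/\log\log n)$. We give a deterministic polynomial-time algorithm with ratio $O(\log\log\mu)$, where $\mu=\max\{4,\min\{m,n\}\}$. It allows arbitrary windows and lengths and arbitrary positive consumption rates and prices, and its guarantee has no additive term. When no window lies in the interior of another, and in particular when there are no deadlines, we obtain a constant ratio.**

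***Index Terms*—demand-response, peak shaving, non-preemptive scheduling, approximation algorithms**

## I. Introduction

Demand-response programs use time-varying prices to move consumption away from busy hours. A household that only minimizes its bill may simply create a new peak in the cheapest hour. Xiao, Li, Boutaba and Hong [1] therefore proposed to minimize the largest cost in any one slot, with user comfort expressed by a time window for each task. Three features make this problem difficult:

- **Tasks are atomic.** A long task may be unable to avoid the peaks created by shorter tasks, and this effect can repeat over many time scales.
- **Rates differ.** Tasks of very different power compete for the same slots.
- **Prices differ.** A load that is harmless in one slot may be unaffordable in the next.

Let $\Phi^*$ be the optimal peak cost. The main theorem of [1], Theorem 2 there, states the bound $\gamma(\Phi^*+p_{\max}r_{\max})$ for a greedy algorithm called $minMax$. Here $p_{\max}$ and $r_{\max}$ are the largest price and rate, and $\gamma$ is the largest number of overlapping windows divided by the smallest shift-ability of a task. The factor $\gamma$ can be of order $m$, and $p_{\max}r_{\max}/\Phi^*$ is unbounded. To our knowledge, the best ratio available for the full problem is $O(\log n/\log\log n)$, by randomized rounding [2].

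We make three contributions. First, we prove a rounding lemma for arbitrary rates and prices, which gives a constant ratio when no window lies in the interior of another (Theorem 1). Second, as our main result, we obtain the ratio $O(\log\log\mu)$ for arbitrary windows (Theorem 2). This is an exponential improvement over randomized rounding. Third, we keep this ratio in polynomial time when times are written in binary and prices are listed by period (Theorem 3). The results are worst-case bounds, and their constants are large and not optimized.

Section II reviews related work. Section III formulates the problem and presents the algorithm and its analysis. Section IV treats long horizons and heating, ventilation and cooling (HVC) devices, and Section V concludes.

## II. Related Work

With uniform prices and no deadlines, the problem is demand strip packing. Gálvez et al. [3] and Deppert et al. [4] gave $(5/3+\varepsilon)$-approximations, and Eberle et al. [5] reached $3/2+\varepsilon$. These constants are much smaller than that of Theorem 1, but they require uniform prices. Yaw and Mumey [6] study uniform prices with arbitrary windows. Armbruster et al. [7] allow both windows and time-varying capacities, but select a profitable subset of the tasks instead of scheduling all of them.

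For the case without deadlines, [1] states the additive bound $\Phi^*+p_{\max}r_{\max}$. This cannot hold in general. With unit rates and prices, the load under $minMax$ is a sum of indicators of prefixes of the horizon, and each task extends the longest prefix that has room for it. This is Best Fit Decreasing, which uses $11/9$ times the optimal number of bins on instances with arbitrarily large optimum [8]. We use none of the bounds of [1].

With unit rates and prices and arbitrary windows, the problem is machine minimization. A ratio below 2 is NP-hard, because one-machine feasibility is strongly NP-complete [9]. Chuzhoy, Guha, Khanna and Naor [10] showed that the time-indexed linear program has integrality gap $\Theta(\log m/\log\log m)$. They obtained the ratio $O((\log m/\log\log m)^{1/2})$ from a recursively strengthened program. A later constant-factor claim was withdrawn [11]. Mohammadi and Salavatipour [12] treat restricted processing times, and Yaw [13] recently obtained $O((\log m/\log\log m)^{1/3})$. Theorem 3 gives an asymptotically smaller ratio than [13] for a more general problem.

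The closest works to ours are [10] and [13]. Our linear programs are a weighted, capacitated form of those in [10]. Both papers round with the help of points that meet every window. Yaw [13] also uses geometric grids, and families in which no window contains two disjoint windows. Grouping placements by their bottleneck is standard for unsplittable flow on a path [14]. Our main new step is the potential $\psi$ of Section III-D. It chooses for each task which linear program to follow, so that both the combined fractional load and the total rounding error stay small.

## III. Algorithm for Peak-Cost Scheduling

### A. Problem formulation

An *interval* is a nonempty finite set of consecutive integers. For an interval $I$, let $I^+$ be $I$ extended by $|I|$ slots on each side. Logarithms are binary, and powers of two may have negative exponents.

TABLE I. Problem Parameters

| Symbol | Meaning |
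|---|---|
| $n$, $m$ | numbers of slots and tasks |
| $p_t$ | price of slot $t$, a positive rational |
| $W_j=[s_j,f_j]\subseteq[1,n]$ | window of task $j$ |
| $l_j\le \lvert W_j\rvert$ | length of task $j$, a positive integer |
| $r_j$ | rate of task $j$, scaled to a positive integer |
| $\mu$ | $\max\{4,\min\{m,n\}\}$ |
| $\Lambda$, $q$ | $\Lambda=\lceil\log\mu\rceil+8$ and $q=1+\log\Lambda=O(\log\log\mu)$ |

A *placement* of task $j$ is an interval $P\subseteq W_j$ with $|P|=l_j$. A schedule chooses a placement $P_j$ for each task. Its load is $L(t)=\sum_{j:\,t\in P_j}r_j$, and its peak cost is $\max_t p_tL(t)$. The least peak cost is $\Phi^*$.

A *fractional schedule* gives the placements of each task weights $x_{jP}\ge0$ that sum to 1. Its load at $t$ is $\sum_j\sum_{P\ni t}r_jx_{jP}$. A placement of positive weight is *supported*.

We replace prices by capacities. A schedule has peak cost at most $\Phi$ exactly when $L(t)\le u_t:=\lfloor\Phi/p_t\rfloor$ for all $t$. An *$\alpha$-procedure* takes nonnegative integer capacities $u$. It either returns a schedule with $L\le\alpha u$ or correctly reports that no schedule has $L\le u$.

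An $\alpha$-procedure yields a $2\alpha$-approximation. Indeed, $\Phi_0=\max_j\min_P\max_{t\in P}p_tr_j$ satisfies $\Phi_0\le\Phi^*\le m\Phi_0$. We try $\Phi=\Phi_0,2\Phi_0,4\Phi_0,\dots$, and the first success has $\Phi<2\Phi^*$.

From now on $u$ is fixed. We append a slot with $u_{n+1}=0$ and put $H=[1,n+1]$, so that every window is a proper subinterval of $H$.

### B. Estimating the headroom of an interval

Let $D(I)=\{j:W_j\subsetneq I\}$. We compute a number $\rho(I)$, the *headroom* of $I$. It is an optimistic estimate of the load that can be laid across all of $I$ after the tasks in $D(I)$ are scheduled.

Put $\rho(\{t\})=u_t$ for $t\in H$, and process the longer intervals $I\subseteq H$ by increasing length. Let $\rho(I)$ be the largest integer $z\ge0$ for which some fractional schedule $x$ of $D(I)$ satisfies

$$\sum_{j\in D(I)}\ \sum_{P\supseteq K}r_jx_{jP}\le\rho(K)-z\quad\text{for every interval }K\subsetneq I,\tag{1}$$

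$$x_{jP}=0\quad\text{whenever }\rho(P)<z+r_j.\tag{2}$$

Let $x^I$ be a solution for $z=\rho(I)$. If even $z=0$ is infeasible, the computation *fails*. For fixed $z$ these conditions form a linear program, and decreasing $z$ relaxes them. Binary search therefore makes the whole computation polynomial. For intervals $I\not\subseteq H$ put $\rho(I)=0$.

LEMMA 1: *If some schedule has $L\le u$, the computation does not fail.*

Fix such a schedule. Let $L_I$ be the load of its tasks in $D(I)$, and put $\rho^*(I)=\min_{t\in I}(u_t-L_I(t))\ge0$. We show by induction that $\rho(I)$ is defined and is at least $\rho^*(I)$. Equality holds for single slots.

Let $K\subsetneq I$, and let $R$ be the total rate of the tasks in $D(I)$ whose placements contain $K$. None of these tasks belongs to $D(K)$. At a slot attaining $\rho^*(K)$ we therefore get
$$\rho^*(I)\le\rho^*(K)-R\le\rho(K)-R.$$
So the schedule satisfies (1) with $z=\rho^*(I)$. Taking $K=P_j$ gives (2). □

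Assume from now on that the computation does not fail. By (1),

$$K\subseteq I\ \Longrightarrow\ 0\le\rho(I)\le\rho(K).\tag{3}$$

In particular, $\rho(I)\le u_t$ for $t\in I\cap H$. We call $x^H$ the *global solution*. It schedules all tasks fractionally with load at most $u$. By (2), a placement $P$ of $j$ that is supported in any $x^I$ satisfies

$$r_j\le\rho(P)\le u_t\qquad(t\in P).\tag{4}$$

### C. Rounding, and scheduling without deadlines

We use two classical polynomial-time results.

- **Assignment rounding** [15], [16]. Suppose items with given sizes are fractionally assigned to bins. Then there is an integral assignment that uses only pairs of positive weight, in which each bin receives at most its fractional total plus the largest size fractionally assigned to it.
- **Shelf packing** [17]. Rectangles of width at most $b$, height at most $h$ and total area $S$ can be packed without rotation into a strip of width $b$ and height $2S/b+h$.

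Call a placement $P$ of $j$ *inner* if $P^+\subseteq W_j$.

LEMMA 2: *Let $x$ be a fractional schedule of a set $F$ of tasks, with load $y$. Suppose that no supported inner placement contains three pairwise disjoint windows of tasks in $F$. Let $g(t)$ be the largest rate of a task that has a supported inner placement containing $t$, or $0$ if there is none. Then a schedule of $F$ with load at most $1712(y+g)$ can be found in polynomial time.*

*Poles.* While some window of $F$ contains no pole, choose such a window that ends earliest and call its last slot a *pole*. In the end every window contains a pole. The chosen windows are pairwise disjoint, so an interval with four poles contains three of them. Hence every supported inner placement contains at most three poles.

*Concentrated tasks.* Suppose the placements of $j$ through some slot have total weight at least $1/16$. Order them by starting slot and give $j$ a weighted median placement. Every slot of this placement is covered by placements of $j$ of total weight at least $1/32$. All tasks treated in this way therefore add load at most $32y$.

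*Trimming.* For each other task $j$, mark the first and last poles of $W_j$. Also mark the six slots $s_j+al_j-1$ and $f_j-al_j+1$ for $a=1,2,3$. Delete the placements of $j$ that contain a slot marked for $j$. This removes weight less than $8/16$. Rescale the remaining weights to sum to 1, which multiplies them by less than 2. A surviving supported placement has at least $3l_j$ slots of $W_j$ on each side, so it is inner.

*Levels.* Put $v=y+g$. The *level* of a surviving placement $P$ of $j$ is the power of two $h$ with $h\le\min_{t\in P}v(t)<2h$. Since $g\ge r_j$ on $P$, we have $r_j<2h$.

A level-$h$ placement through $t$ contains a slot where $v<2h$. It thus contains the nearest such slot at or before $t$, or the nearest one at or after $t$. The original load at each of these two slots is below $2h$. So the rescaled load of level $h$ is at most $8h$ everywhere.

*Containers.* Fix $h$. Cut the maximal intervals of $\{t:v(t)\ge h\}$ immediately after every pole, and call the pieces *cells*. Only the last slot of a cell can be a pole. A level-$h$ placement $P$ of $j$ is covered by at most four consecutive cells. We send it to a *container* $Q\subseteq W_j$ with $|Q|\ge l_j$, as follows.

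If all cells meeting $P$ lie in $W_j$, let $Q$ be their union.

Otherwise $P$ meets a cell $X$ that extends beyond $W_j$. We claim that $P\subseteq X$. If $X$ extends beyond the left end of $W_j$ and $P\not\subseteq X$, then $P$ contains the last slot of $X$, and this slot is the first pole of $W_j$. If $X$ extends beyond the right end and $P\not\subseteq X$, then $P$ contains the slot preceding $X$, and this slot is the last pole of $W_j$. Trimming excluded both cases, which proves the claim.

Since $W_j$ contains a pole, $X$ does not extend beyond both ends. So $X\cap W_j$ is a prefix or a suffix of $X$. It contains $P$ and an end of $W_j$, so its length $b$ is at least $4l_j$. Let $2^k\le b<2^{k+1}$. Take as $Q$ the positions $2^{k-1}+1,\dots,2^k$ of $X$, counted from the left for a prefix and from the right for a suffix. Then $Q\subseteq W_j$ and $|Q|>b/4\ge l_j$.

Containers that arise from different levels, rules or directions of counting are regarded as distinct. A slot lies in at most $1+2+3+4=10$ level-$h$ containers of the first kind and at most two of the second. All placements sent to a container $Q$ lie in one interval of length at most $4|Q|$.

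*Packing.* View task $j$ as an item of size $r_jl_j$. The rescaled weights assign the items fractionally to containers, and a level-$h$ container $Q$ receives total size at most $8h\cdot4|Q|$. After assignment rounding it receives at most $34h|Q|$. Shelf packing then schedules its tasks inside $Q$, and hence inside their windows, with load at most $70h$.

A container through $t$ has level at most $v(t)$, and these levels sum to at most $2v(t)$. The total load at $t$ is thus at most $32y(t)+12\cdot70\cdot2v(t)\le1712\,v(t)$. □

THEOREM 1: *Suppose that no two tasks satisfy both $s_j<s_{j'}$ and $f_{j'}<f_j$. This holds, for example, without deadlines, with a common release slot, or with a common deadline. Then, for arbitrary positive rates and prices, a schedule of peak cost $O(\Phi^*)$ can be found in deterministic polynomial time.*

If a placement of $j$ contained three disjoint windows, the middle one would lie in the interior of $W_j$. So Lemma 2 applies to the global solution. We have $y\le u$, and $g\le u$ by (4). Together with Lemma 1, this gives a $3424$-procedure. □

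### D. Scheduling with arbitrary deadlines

In general we split the tasks into families and apply Lemma 2 to each. The global solution has small load, but its placements may contain many windows. The solution $x^I$ for an interval $I$ only slightly larger than $W_j$ restricts the placements of $j$ more strongly, through (2). However, the loads of different solutions $x^I$ add up. The following definitions balance these two effects.

*The potential.* A *frame* of an interval $I$ is a placement $T\supseteq I$, supported in the global solution, such that $T\setminus I$ has a nonempty left part $A$ and a nonempty right part $A'$. The *value* of the frame is
$$\rho(T^+)-\max\{0,\ \rho(A)-\rho(I),\ \rho(A')-\rho(I)\}.$$
Let $\psi(I)$ be the maximum of $0$ and the values of all frames of $I$. Informally, $\psi(I)$ is close to $\rho(I)$ when $I$ has neighbors of similar headroom on both sides and nothing nearby has much less. We have

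$$0\le\psi(I)\le\rho(I),\qquad K\subseteq I\ \Longrightarrow\ \psi(I)\le\psi(K).\tag{5}$$

The first part follows from (3). For the second, a frame of $I$ is also a frame of $K$. Its two parts grow, so their headrooms do not increase, while $\rho(K)\ge\rho(I)$. Its value therefore does not decrease.

*Blocks.* A *$k$-block* is an interval $[a2^k+1,(a+2)2^k]$ with $a\in\mathbb Z$. Every slot lies in two $k$-blocks.

For task $j$, the integer range from $\lfloor\log l_j\rfloor$ to $\lfloor\log|W_j|\rfloor$ is nonempty. Let $w_j$ be the largest power of two not exceeding its number of elements, and let $\sigma_j$ be a multiple of $w_j$ in the range. The range has fewer than $2w_j$ elements, so

$$2^{\sigma_j-2w_j}<l_j<2^{\sigma_j+1},\qquad 2^{\sigma_j}\le|W_j|<2^{\sigma_j+2w_j}.\tag{6}$$

Fix a $(\sigma_j+2w_j)$-block $B_j$ that contains $W_j$. The containment is proper.

*Kinds of tasks.* Let $\delta_j$ be the power of two with $8\delta_j\le r_j<16\delta_j$. Each task has the first of the following kinds that applies to it.

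1. *Heavy:* $\rho(W_j)<8\delta_j$.
2. *Light:* $\rho(W_j)>\Lambda\delta_j$.
3. *Loose:* $|W_j|\ge2ml_j$.
4. *Exposed:* $\rho(W_j)-\psi(W_j)\ge\delta_j$.
5. *Steep:* $\psi(W_j)-\psi(B_j)\ge\delta_j$.
6. *Stable:* all remaining tasks.

For the last three kinds, $w_j\le\min\{\log n+1,\log m+3\}\le\Lambda$. So among these tasks $w_j$ takes at most $q$ values.

*Hosts.* A stable task $j$ with block $B=B_j$ satisfies

$$6\delta_j\le\rho(W_j)-2\delta_j<\psi(B)\le\rho(B)\le\rho(W_j)\le\Lambda\delta_j.\tag{7}$$

In particular $\rho(B)>0$, so $B\subseteq H$. Let $\eta(B)$ be the least power of two that is at least $\max\{\rho(B)-\psi(B),\ \rho(B)/\Lambda\}$. It depends only on $B$, and (7) gives

$$\eta(B)\le2\delta_j,\qquad 3\eta(B)<\rho(B)\le\Lambda\eta(B).\tag{8}$$

Since $\psi(B)>0$, some frame $T$ of $B$ has value $\psi(B)$. Using $\rho(T^+)\le\rho(B)$, we see that this frame satisfies

$$\rho(T^+)\ge\rho(B)-\eta(B),\qquad \rho(A),\ \rho(A')\le\rho(B)+\eta(B).\tag{9}$$

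The *label* of $B$ is the pair $(\eta(B),\lfloor\rho(B)/\eta(B)\rfloor)$. Among the blocks of stable tasks that have this label, fix an inclusion-maximal one, $C\supseteq B$. This choice is made once for each block $B$. We call $C$ the *host* of $B$ and of all stable tasks with block $B$. These tasks belong to $D(C)$, and

$$\rho(C)>\rho(B)-\eta(B).\tag{10}$$

**Algorithm 1** Headroom Scheduling

**Input:** the tasks and the capacities $u$
**Output:** a schedule, or a report that $L\le u$ is impossible

1. Compute $\rho$ and the solutions $x^I$. If this fails, report impossibility.
2. Determine the kind of each task and the host of each stable task.
3. Place the loose tasks on pairwise disjoint intervals, shortest first.
4. Give each stable task its weights from $x^C$, where $C$ is its host. Give all other remaining tasks their weights from $x^H$.
5. Split the tasks of each remaining kind into families:
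   - heavy, exposed and stable tasks by the pair $(\delta_j,\lfloor\rho(W_j)/\delta_j\rfloor)$;
   - steep tasks by the pair $(w_j,\sigma_j)$;
   - light tasks by $\lfloor\log\nu_j\rfloor$, where $\nu_j\ge1$ is the largest number of pairwise disjoint task windows contained in $W_j$.
6. Round each family by Lemma 2 and return the union of all the schedules.

We first bound the fractional load created in Step 4.

LEMMA 3: *The stable tasks have fractional load at most $48q\,u_t$ at every slot $t$.*

We begin by showing that at most two hosts with a given label contain $t$. By maximality, none of these hosts contains another. Take a shortest one. Every other one contains the half of it in which $t$ lies, and must therefore miss the other half. So all the others end at its midpoint and extend from there in the same direction. They are nested, and hence there is at most one of them.

Now consider a supported placement $P\ni t$ of a stable task $j$. One of its two *arms*, $P\cap(-\infty,t]$ and $P\cap[t,\infty)$, has at least $l_j/2$ slots. We show that the placements whose left arm is this long contribute at most $24q\,u_t$. The argument for right arms is symmetric.

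For each host $C$ that has such placements, choose one with the shortest left arm. Call this arm $K_C$ and the task $j_C$. All the placements under consideration for $C$ contain $K_C\subsetneq C$. By (1), they contribute at most $\rho(K_C)-\rho(C)$. The total is therefore at most
$$\int_0^{u_t}|\mathcal C_z|\,dz,\qquad\text{where }\ \mathcal C_z=\{C:\rho(C)\le z<\rho(K_C)\}.$$
It suffices to prove that $|\mathcal C_z|\le24q$ for every $z$.

Assume that $\mathcal C_z$ is nonempty. Let $K=[t-\lambda+1,t]$ be the longest of the arms $K_C$ with $C\in\mathcal C_z$, and let $N=[t-\lambda,t+\lambda]$. Then $\rho(K)>z$. For $C\in\mathcal C_z$ write $j=j_C$ and $B=B_j$. We have $t\in B$ and $l_j\le2\lambda$.

*Hosts with $|B|>\lambda$.* By (6) and $|B|=2^{\sigma_j+2w_j+1}$,
$$\log\lambda-2w_j-1<\sigma_j<\log\lambda+2w_j+1.$$
For each of the at most $q$ values of $w_j$, this leaves at most six multiples $\sigma_j$ of $w_j$. Each choice gives two blocks through $t$, and a block determines its host. So there are at most $12q$ such hosts.

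*Hosts with $|B|\le\lambda$.* Let $\eta=\eta(B)$, and let $T$ be the frame in (9). If $|T|\le\lambda$, its left part $A$ lies in $K$. Then (3), (9) and (10) give
$$\rho(B)-\eta<\rho(C)\le z<\rho(K)\le\rho(A)\le\rho(B)+\eta.$$
If $|T|>\lambda$, then $B\subseteq N\subseteq T^+$, and so
$$\rho(B)-\eta\le\rho(N)\le\rho(B).$$
In both cases $|\rho(B)-\zeta|\le\eta$ for some $\zeta\in\{z,\rho(N)\}$, and these two numbers do not depend on $C$.

Fix $\zeta$. By (8), $\zeta/(\Lambda+1)\le\eta<\zeta/2$, which allows at most $q$ powers of two. For each of them, $\lfloor\rho(B)/\eta\rfloor$ has at most three values. The host $C$ has the same label as $B$, and each label has at most two hosts through $t$. So there are at most $2\cdot q\cdot3\cdot2=12q$ such hosts. □

We next bound the rounding error in Step 6. Write $g_F$ for the function $g$ of Lemma 2 applied to the family $F$.

LEMMA 4: *Every family satisfies the hypothesis of Lemma 2, and $\sum_Fg_F(t)\le(16+176q)\,u_t$ for every slot $t$.*

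*Light families.* In the family with index $a$, every task has $2^a\le\nu_j<2^{a+1}$. So no window of the family contains two disjoint windows of the family, and neither does any placement. Since $\nu_j\le\min\{m,n\}$, there are at most $\Lambda$ light families. A light task with $t\in W_j$ has $r_j<16\rho(W_j)/\Lambda\le16u_t/\Lambda$. These families contribute at most $16u_t$.

*Heavy, stable and exposed families.* Consider a family with pair $(\delta,i)$. Then $0\le i\le\Lambda$, and all its windows have headroom in $[i\delta,(i+1)\delta)$. Let $P$ be a supported placement of a member $j$.

If the family is heavy, (4) gives $\rho(P)\ge8\delta$, which exceeds the headroom of each of its windows. By (3), $P$ contains none of them.

If the family is stable and $C$ is the host of $j$, then (2), (10), (8) and (7) give
$$\rho(P)\ge\rho(C)+8\delta>\rho(B_j)+6\delta>\rho(W_j)+4\delta\ge(i+4)\delta.$$
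Again $P$ contains no window of the family.

If the family is exposed, suppose that $P$ is inner and contains three disjoint windows of the family. Let $W$ be the middle one. Then $P$ is a frame of $W$. Each of its two parts contains a window of the family, so $\rho(A),\rho(A')<(i+1)\delta$. Also $\rho(P^+)\ge\rho(W_j)\ge i\delta$. Hence
$$\psi(W)\ge\rho(P^+)+\rho(W)-\max\{\rho(W),\rho(A),\rho(A')\}>\rho(W)-\delta.$$
This contradicts the fact that $W$ is the window of an exposed task of this family.

So the hypothesis of Lemma 2 holds for all three kinds. If $g_F(t)>0$ for such a family, then $8\delta\le u_t$ by (4), and $i\delta\le u_t$ by (3). Moreover $g_F(t)<16\delta$. For a fixed kind and a fixed $i$, the sum over the powers of two $\delta\le u_t/\max\{8,i\}$ is at most $32u_t/\max\{8,i\}$. The three kinds together contribute at most
$$96u_t\sum_{i=0}^{\Lambda}\frac1{\max\{8,i\}}\le96q\,u_t.$$

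*Steep families.* Consider the family $F$ with pair $(w,\sigma)$. By (6), its placements have fewer than $2^{\sigma+1}$ slots and its windows have at least $2^\sigma$. So no placement contains two disjoint windows of the family.

Fix $t$. For $k\in\mathbb Z$ let $N_k=\{t'\in\mathbb Z:|t'-t|\le2^k\}$. If an inner placement of a member $j$ contains $t$, then (6) gives
$$N_{\sigma-2w}\subseteq W_j\subseteq B_j\subseteq N_{\sigma+3w}.$$
Since $j$ is steep, $r_j<16(\psi(W_j)-\psi(B_j))$. By (5),
$$g_F(t)\le16\bigl(\psi(N_{\sigma-2w})-\psi(N_{\sigma+3w})\bigr).$$
Fix $w$ and sum over the multiples $\sigma$ of $w$. Each difference $\psi(N_{aw})-\psi(N_{(a+1)w})$, $a\in\mathbb Z$, is counted at most five times. These differences are nonnegative and sum to at most $\psi(\{t\})\le u_t$. So each $w$ contributes at most $80u_t$, and the steep families contribute at most $80q\,u_t$. □

THEOREM 2: *For arbitrary windows and lengths and arbitrary positive rates and prices, a schedule of peak cost $O(\log\log\mu)\cdot\Phi^*$ can be found deterministically in time polynomial in $n$, $m$ and the encoding length of the rates and prices. More precisely, Algorithm 1 is an $O(\log\log\mu)$-procedure for arbitrary nonnegative integer capacities.*

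A report of impossibility is correct by Lemma 1.

Step 3 always succeeds. When a loose task $j$ is placed, each earlier task has length at most $l_j$ and so excludes at most $2l_j-1$ of its placements. The number of its placements is $|W_j|-l_j+1>(m-1)(2l_j-1)$. A loose task is not heavy, so $r_j<2\rho(W_j)\le2u_t$ throughout its window. The loose tasks therefore have load at most $2u$.

By Lemma 3, the fractional loads of all the families sum to at most $(1+48q)u$. By Lemmas 2 and 4, the final load satisfies
$$L(t)\le2u_t+1712\,(17+224q)\,u_t=O(\log\log\mu)\,u_t.$$

Step 1 takes polynomial time, as noted in Section III-B. The potential is needed only for the $2m$ intervals $W_j$ and $B_j$, and is evaluated by scanning the global solution. The numbers $\nu_j$ are computed greedily, and there are at most $m$ nonempty families. So the algorithm is polynomial, and the search of Section III-A completes the proof. □

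## IV. Long Horizons and HVC Devices

The model of [1] lists a price for every slot, so Theorem 2 is polynomial in its input size. In the scheduling literature times are usually written in binary, and $n$ may be exponentially large. We handle this by a discretization in the spirit of [10].

THEOREM 3: *Suppose that times are integers written in binary, and that the positive prices are given as a list of periods of constant price. Then the ratio $O(\log\log\mu)$ is still achieved in deterministic polynomial time.*

The capacity $u$ is constant on each period. The value $\Phi_0$ can be computed from the placements that begin at the start of a window or of a period.

*Candidate placements.* For each task $j$, take the maximal intervals of $\{t\in W_j:u_t\ge r_j\}$ that have at least $l_j$ slots. Divide each into full pieces of length $l_j$ and possibly one shorter remainder.

Set aside the tasks that have at least $2m$ full pieces. Place them on their own full pieces, shortest task first and without overlap. This is possible because an earlier task meets at most two full pieces of the current one. Their load is at most $u$.

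Every other task has fewer than $4m$ pieces. The boundaries of these pieces and of the price periods cut the horizon into polynomially many *segments*. A *candidate* is a placement that begins at the start of a segment.

Suppose the remaining tasks have a schedule with $L\le u$. Every segment that meets $P_j$ lies in a piece of $j$. It has at most $l_j$ slots, so $P_j$ contains one of its end slots. Move each $P_j$ left to the start of the segment in which it begins. It stays in $W_j$ and meets no new segment. The new load in a segment is at most the sum of the old loads at its two end slots. So there is a schedule of candidates with load at most $2u$. We replace $u$ by $2u$ and allow only candidates in the linear programs.

*Headroom.* Cut $H$ into polynomially many intervals, called *atoms*, so that every window, candidate and price period is a union of atoms, and every slot of $H$ adjacent to a window is an atom. Let the headroom of an atom be its capacity. Run the computation of Section III-B only for intervals $I$ and $K$ that are unions of atoms. The proof of Lemma 1 applies to the schedule of candidates.

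For any other interval $I\subseteq H$, let $I^\circ$ be the union of the atoms contained in $I$. Put
$$\rho(I)=\min\Bigl\{\rho(I^\circ),\ \min_{t\in I}u_t\Bigr\},\qquad x^I=x^{I^\circ}.$$
If $I^\circ$ is empty, the first term is omitted and $x^I$ is empty. Then (3) holds, and $\rho(\{t\})=u_t$. We have $D(I)=D(I^\circ)$, because the slots adjacent to windows are atoms. Condition (2) holds with $z=\rho(I)$, since $\rho(I)\le\rho(I^\circ)$.

For (1), let $\bar K$ be the union of the atoms that meet $K$. If no placement supported in $x^I$ contains $K$, then (1) follows from (3). Otherwise every such placement contains $\bar K$, and $\bar K\subsetneq I^\circ$. The left side of (1) is then at most $\rho(\bar K)-\rho(I^\circ)\le\rho(K)-\rho(I)$.

Sections III-C and III-D use only these properties. Their steps evaluate $\rho$ on polynomially many intervals and handle step functions with polynomially many pieces. They therefore run in polynomial time and give the same bound. □

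The guarantee also carries over to a home with HVC devices. As in [1], the comfort constraints determine a set $\mathcal A$ of admissible nonnegative HVC energy profiles, independently of the appliance schedule. The joint problem minimizes $\max_tp_t(a_t+L(t))$ over all $a\in\mathcal A$ and all schedules.

COROLLARY: *Suppose we are given a profile in $\mathcal A$ whose peak cost is at most $\beta$ times the least peak cost in $\mathcal A$. Combining it with the schedule of Theorem 2 gives a $(\beta+O(\log\log\mu))$-approximation for the joint problem.*

Each of the two separate optima is at most the joint optimum, and the peak of a sum is at most the sum of the peaks. □

## V. Conclusion

We have shown that the peak-cost problem of [1] has a deterministic polynomial-time $O(\log\log\mu)$-approximation for arbitrary deadlines and arbitrary positive rates and prices. The ratio is constant when no window lies in the interior of another. The doubly logarithmic loss has two sources: the values of $w_j$, and the relevant powers of two for the ratio of headroom to rate. The potential $\psi$ makes these two losses add instead of multiply. We leave open whether a constant ratio is possible for arbitrary windows, rates and prices.
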